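\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pp}{\partial}
\newcommand{\sg}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Limits of Monotone Order for Gas Flow on Graphs\\ with Uncertain Compressor Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For parabolic flows on metric graphs, two extreme scenarios bound all densities when the nodal injections lie in intervals. We determine what remains true when the uncertain quantity is a compressor ratio, which lies in an interval but may vary at any rate. The model is friction-dominated isothermal gas flow, and the compressors sit at a vertex without injection. For one compressor, we prove a maximum principle for a weighted sum of the $3/2$ powers of the suction and discharge densities. It gives a sharp upper envelope that does not depend on how the ratio varies. No positive lower envelope exists: in networks with constant slack densities and no other injections, a continuous ratio in an arbitrarily narrow interval can produce a vacuum in arbitrarily short time. With two independent ratios at one vertex, the density can also blow up. For a compressor between two identical pipes that start at rest, we find the closure of the reachable set exactly.
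\end{abstract}

\section{Introduction}\label{sec:intro}

Order preservation is one of the few properties that make robust control of a nonlinear distributed system tractable. When the state depends monotonically on an input \cite{AS}, an interval of inputs is covered by its two endpoints. For dissipative network flows this was exploited in steady state \cite{VMC} and for lumped dynamics \cite{ZMVC}. Misra, Vuffray, Zlotnik and Chertkov \cite{MVZC} then proved it for nonlinear parabolic partial differential equations (PDEs) on metric graphs, and reduced robust control under uncertain injections to two scenarios. The theory is unified in \cite{MVZ}.

These results compare solutions that share their compatibility functions, which relate the densities at the ends of the edges meeting at a vertex. In a pipeline these functions are the compressor ratios, and a real compressor delivers its ratio only up to an error. Known limitations of the theory come from enlarging the model, by inertia \cite{MVZ} or by gas mixtures \cite{BKZ}. The effect of an error in the ratios is a question about the original model. Density is plainly not monotone in a ratio, since raising the discharge density lowers the suction density. One may still hope that some envelope covers a narrow interval of ratios, as it does for linear diffusion (Section~\ref{sec:scope}). To our knowledge, neither such an envelope nor a counterexample has been given for gas flow.

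Here we answer this question when no limit is placed on the rate of change of the ratios. The answer depends on the number of independent ratios at the vertex.
\begin{itemize}
\item With one ratio there is an upper envelope, given by a new maximum principle (Theorem~\ref{thm:upper}), and it is sharp (Corollary~\ref{cor:exact}).
\item With one ratio there is no positive lower envelope, however narrow the interval (Theorem~\ref{thm:reach}).
\item With two or more ratios there is no envelope on either side (Theorem~\ref{thm:reach}).
\end{itemize}
The negative results hold in every network with constant slack densities and no other injections, from every compatible positive $C^1$ initial state.

Our upper bound uses a two-point maximum principle, a method associated with Korevaar \cite{K} and with Andrews and Clutterbuck \cite{AC}. We apply it to cumulative masses, as in the concentration comparison for nonlinear diffusion \cite{V}. The counterexamples are assembled from self-similar solutions of a classical type \cite{B}, run on ever shorter time scales. The closest phenomena we know are the singular transition densities of Fabes and Kenig \cite{FK} and the counterexamples to regularity of Chen and Safonov \cite{CS}. Those authors design the coefficients of a linear equation. Here the equation is fixed by the physics, and only one or two scalar functions at a single vertex are chosen.

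Section~\ref{sec:form} describes the model and states the two theorems, and Section~\ref{sec:proof} proves them. Section~\ref{sec:disc} derives the consequences for robust control and discusses their scope. Section~\ref{sec:conc} concludes.

\section{Gas Flow on Metric Graphs with Uncertain Ratios}\label{sec:form}

Write $\sg{y}^k=|y|^k\operatorname{sgn}y$. Consider a finite metric graph without loops, in which edge $e$ has length $L_e>0$ and weight $a_e>0$. The density and flux on each edge satisfy
\begin{equation}\label{eq:pde}
\pp_t\rho_e+\pp_x\phi_e=0,\qquad \rho_e\,\pp_x\rho_e=-\phi_e|\phi_e|.
\end{equation}
This is the system of \cite{MVZC} with dissipation function $f(t,u,v)=\sg{uv}^{1/2}$. The weights carry the pipe data. A pipe with cross-section $s$ and law $\rho\rho_x=-\beta\phi|\phi|$ takes the form \eqref{eq:pde} when $x$ and $\phi$ are multiplied by $\beta^{1/3}$, and then $a_e=s\beta^{-1/3}$.

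Whenever we work at a vertex $j$, we orient the incident edges away from it. The vertex conditions are
\begin{align}
\rho_e(t,0)&=\alpha_{ej}(t)\rho_j(t),\label{eq:ratio}\\
\textstyle\sum_{e\ni j}a_e\phi_e(t,0)&=q_j(t),\label{eq:kirch}
\end{align}
where $\alpha_{ej}>0$ are the ratios and $q_j$ is the injection. At a \emph{slack} vertex, $\rho_j$ is prescribed instead of $q_j$. Equations \eqref{eq:pde} are invariant under multiplication of $(\rho,\phi)$ by a positive constant, and under the scaling
\begin{equation}\label{eq:scale}
(\rho,\phi)(t,x)\mapsto(\rho,\tau^{-1/3}\phi)(t/\tau,\,x/\tau^{2/3}).
\end{equation}

The diffusion is singular where the flux vanishes, so we ask for less regularity than \cite{MVZC} does.

\begin{definition}\label{def:sol}
A \emph{solution} on $[0,T]$ consists of positive continuous functions $\rho_e$ on $[0,T]\times[0,L_e]$ with $\pp_t\rho_e\in L^2$, such that for almost every $t$ we have $\rho_e(t,\cdot)\in C^1$, $\phi_e(t,\cdot)\in H^1$, and \eqref{eq:pde}--\eqref{eq:kirch} hold. A \emph{supersolution} (\emph{subsolution}) $S$ has the same regularity and satisfies $\pp_tS+\pp_x\phi^S\ge0$ ($\le0$) on the edges, where $\phi^S=-\sg{S\pp_xS}^{1/2}$.
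\end{definition}

\begin{definition}
A \emph{station with $d$ sides} is a non-slack vertex $o$ with $q_o=0$ whose edges are partitioned into nonempty sets $G_1,\dots,G_d$. The edges in $G_i$ share one ratio $\alpha_i(t)$, and $\alpha_d=1$. We write $A_i=\sum_{e\in G_i}a_e$, and $p_i=\alpha_i\rho_o$ for the density on side $i$.
\end{definition}

Such a station has $d-1$ independent ratios. For a single compressor, $d=2$, we define
\begin{equation}\label{eq:H}
H=(A_1p_1)^{3/2}+(A_2p_2)^{3/2}.
\end{equation}
The first theorem assumes nothing about the ratio, or about injections elsewhere.

\begin{theorem}\label{thm:upper}
Consider a solution on $[0,T]$ and a station with two sides. Let $0<\ell_i\le\min_{e\in G_i}L_e$ and $\bar\rho_i=\max_{e\in G_i}\rho_e$. Suppose that $\bar\rho_i(0,\cdot)\le R_i$ on $[0,\ell_i]$, and put
\[
C_0=\big((A_1R_1)^{3/2}+(A_2R_2)^{3/2}\big)^{2/3}.
\]
\begin{itemize}
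\item[(a)] If $\ell_1^2/\ell_2^2=A_1R_1/(A_2R_2)$, and $\bar\rho_i(t,\ell_i)\le R_i$ for $i=1,2$ and all $t$, then $H\le C_0^{3/2}$ on $[0,T]$.
\item[(b)] If $\sum_iA_i\int_0^{\ell_i}\bar\rho_i(t,x)\,dx\le m$ for all $t$, then $H\le\max\{C_0,\,m/\ell_1,\,m/\ell_2\}^{3/2}$ on $[0,T]$.
\end{itemize}
\end{theorem}

The counterexamples are constructed in the following setting, where Lemma~\ref{lem:wp} shows that there is a unique solution.

\begin{assumption}\label{ass}
\emph{(i)} Slack vertices, if any, have constant positive densities, and all other vertices have zero injection. \emph{(ii)} The ratios are positive and Lipschitz. \emph{(iii)} The initial density is positive, is $C^1$ on each edge, and satisfies \eqref{eq:ratio} and the slack conditions at $t=0$.
\end{assumption}

Fix a station with $d\ge2$ sides, and fix the ratios at all other vertices. Let $I\subset(0,\infty)^{d-1}$ be a product of compact intervals of positive length that contains the initial value of $\alpha=(\alpha_1,\dots,\alpha_{d-1})$. A \emph{schedule} is a Lipschitz function $\alpha(t)\in I$ with this initial value. Its \emph{variation} is $\int\max_i|\dot\alpha_i/\alpha_i|\,dt$. Let $\cR_T$ be the closure of the set of pairs $(\alpha(t),\rho_o(t))$ over all schedules and all $t\le T$.

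\begin{theorem}\label{thm:reach}
Under Assumption~\ref{ass}, the following hold for every such $I$ and every $T>0$.
\begin{itemize}
\item[(a)] If $d=2$, then $\cR_T$ contains every pair in $I\times[0,\infty)$ at which $H$ is at most its initial value.
\item[(b)] If $d\ge3$, then $\cR_T=I\times[0,\infty)$.
\item[(c)] There are $T^*\le T$ and a continuous $\alpha:[0,T^*]\to I$, which is a schedule on each $[0,t]$ with $t<T^*$, such that $\liminf_{t\to T^*}\rho_o(t)=0$. If $d\ge3$, there is another such $\alpha$ with $\limsup_{t\to T^*}\rho_o(t)=\infty$.
\item[(d)] There are $K,\gamma>0$ such that, for every $V\ge0$, some schedule of variation at most $V$ attains $\rho_o\le Ke^{-\gamma V}$ by time $T$. If $d\ge3$, another attains $\rho_o\ge K^{-1}e^{\gamma V}$.
\end{itemize}
The set $\cR_T$ is unchanged if schedules are required to be $C^\infty$.
\end{theorem}

Part (d) matches the bound \eqref{eq:apriori} below, up to the constant in the exponent.

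\section{Proofs of the Main Results}\label{sec:proof}

\subsection{Technical Lemmas}

We use four lemmas. The first is the comparison principle of \cite{MVZC}, in the regularity class of Definition~\ref{def:sol}.

\begin{lemma}\label{lem:comp}
Let $\rho$ be a solution and $S$ a supersolution on a finite metric graph, with $\rho\le S$ initially. Suppose that at each vertex, for almost every $t$, one of the following holds:
\begin{itemize}
\item[(i)] $\rho_e\le S_e$ at all incident edge ends;
\item[(ii)] $\rho$ and $S$ satisfy \eqref{eq:ratio} with the same ratios, and $\sum a_e\phi_e\le\sum a_e\phi_e^S$.
\end{itemize}
Then $\rho\le S$ at all times. The same holds for subsolutions with all inequalities reversed.
\end{lemma}

\begin{lemma}\label{lem:wp}
Under Assumption~\ref{ass} there is a unique solution on $[0,T]$. It satisfies
\begin{equation}\label{eq:apriori}
K^{-1}e^{-V(t)}\le\rho_e(t,x)\le Ke^{V(t)},\qquad V(t)=\int_0^t\max_{e,j}|\dot\alpha_{ej}/\alpha_{ej}|,
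\end{equation}
where $K$ depends only on $T$, the network, the initial density, and upper and lower bounds for the ratios. If the ratios converge uniformly, with fixed initial values, a positive lower bound and bounded Lipschitz constants, then the solutions converge uniformly.
\end{lemma}

The third lemma describes how a long pipe at rest, with density $1$, responds to a jump of its end density to $r$.

\begin{lemma}\label{lem:prof}
There is an open interval $U\ni1$ such that, for each $r\in U\setminus\{1\}$, equations \eqref{eq:pde} have a smooth solution
\[
\rho=P_r(x/t^{2/3}),\qquad\phi=t^{-1/3}\Psi_r(x/t^{2/3})\qquad(t>0,\ x\ge0)
\]
with the following properties. The profile $P_r$ is monotone, with $P_r(0)=r$ and $P_r(\infty)=1$. The function $\Psi_r$ has the sign of $r-1$, and $|\Psi_r(\xi)|$ is decreasing and lies between two positive multiples of $(1+\xi^2)^{-1}$. With $P_1=1$ and $\Psi_1=0$, the function $\psi(r)=\Psi_r(0)$ is continuous on $U$, and
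\begin{equation}\label{eq:key}
r^{3/2}-1=\kappa\,\theta(r)\,\sg{\psi(r)}^{3/2},\qquad\kappa=\tfrac{3\sqrt3\,\pi}{8}.
\end{equation}
Here $\theta(1)=1$, and for $r\ne1$ the number $\theta(r)$ lies strictly between $1$ and $r^{-1/2}$.
\end{lemma}

The last lemma converts these profiles into rapid changes of the ratios.

\begin{lemma}\label{lem:move}
Let Assumption~\ref{ass} hold. Suppose the ratios of a station have been chosen up to time $t_0$, where they equal $\alpha_1,\dots,\alpha_d$, and let $\delta>0$. Each of the following can be done in an arbitrarily short time.
\begin{itemize}
\item[(i)] The ratios can traverse any given Lipschitz path of variation $V$ that starts at their current value, while $\log\rho_o$ changes in total by at most $V+\delta$.
\item[(ii)] Let $r_1,\dots,r_d\in U$ and $\Delta=\sum_iA_i\alpha_i\psi(r_i)\neq0$. The ratios can be moved to $\alpha_ir_i/r_d$ along a Lipschitz path of variation at most $\sum_i|\log r_i|+\delta$, so that $\rho_o$ is multiplied by at most $e^\delta r_d$ if $\Delta>0$, and by at least $e^{-\delta}r_d$ if $\Delta<0$.
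\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
For almost every $t$,
\[
\frac{d}{dt}\sum_ea_e\int(\rho_e-S_e)_+\,dx\le-\sum_ea_e\int_{\{\rho_e>S_e\}}\pp_x(\phi_e-\phi^S_e)\,dx .
\]
Each component of $\{\rho_e>S_e\}$ contributes the value of $a_e(\phi_e-\phi_e^S)$ at its left end minus the value at its right end. At a left end where $\rho_e=S_e$ we have $\pp_x\rho_e\ge\pp_xS_e$, so $\phi_e\le\phi_e^S$. At a right end where $\rho_e=S_e$ both inequalities are reversed. Such ends therefore contribute at most zero. Every other end is a vertex at which (i) fails. There (ii) gives $\rho_e>S_e$ on all incident edges, and their contributions add up to $\sum a_e(\phi_e-\phi_e^S)\le0$. Subsolutions are treated in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wp}]
Uniqueness follows from Lemma~\ref{lem:comp}. On an edge $e$ from $i$ to $j$, let $\chi$ increase from $0$ to $1$ with $\chi'$ proportional to $\sin^2(\pi x/L_e)$. Set
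\[
g=(1-\chi)\log\alpha_{ei}+\chi\log\alpha_{ej}.
\]
Then \eqref{eq:ratio} says that $e^{-g}\rho$ is continuous on the graph. The function $v=-\sg{g_x}^{1/2}$ is a bounded multiple of $\sin(\pi x/L_e)$, and $|g_t|\le V'$. The functions
\[
B^\pm=K^\pm\exp\big(g\pm(V(t)+Mt)\big)
\]
have flux $B^\pm v$, which vanishes at the vertices. They satisfy
\[
\pp_tB^\pm+\pp_x(B^\pm v)=B^\pm\big(g_t\pm V'\pm M+v_x+vg_x\big).
\]
For large $M$, therefore, $B^+$ is a supersolution and $B^-$ a subsolution. Taking $K^\pm$ to be the initial maximum and minimum of $e^{-g}\rho$ gives \eqref{eq:apriori}.

Existence follows by a standard Galerkin argument, as in \cite{L,AL}. Choose $h\in C^1(\bR)$ with $h'$ between two positive constants, such that $h(W)=\sqrt{2W}$ on a neighborhood of the range of $(e^{-g}B^\pm)^2/2$. We seek $W$, continuous on the graph and fixed at slack vertices, and we put
\[
\rho=e^gh(W),\qquad y=W_x+2g_xW,\qquad\phi=-e^g\sg{y}^{1/2}.
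\]
We require $\int(\rho_t\zeta-\phi\zeta_x)=0$ for all test functions $\zeta$ that are continuous on the graph and vanish at slack vertices. Integrals are over the graph, with the weights $a_e$.

Take $W$ and $\zeta$ piecewise linear in $x$, and test with $W_t$. Since $W_{tx}=y_t-2g_xW_t-2g_{xt}W$, Young's inequality gives, for $E=\frac23\int e^g|y|^{3/2}$,
\[
c\|W_t\|_2^2+E'\le C\big(1+E+\|W\|_2^2\big).
\]
By Gr\"onwall's inequality the approximations are bounded in $H^1(0,T;L^2)\cap L^\infty(0,T;W^{1,3/2})$. A subsequence $W^n$ therefore converges uniformly to some $W$. Since $\rho^n_t$ is bounded in $L^2$, the equation gives $\iint\phi^n(W^n_x-W_x)\to0$, and Minty's monotonicity argument identifies the limiting flux. In the limit $\phi_x=-\rho_t\in L^2$. This yields the required spatial regularity and \eqref{eq:kirch} for almost every $t$.

The proof of Lemma~\ref{lem:comp} uses the flux law only at points where the two densities agree. It therefore gives $B^-\le\rho\le B^+$, so $h(W)=\sqrt{2W}$ throughout and $\rho$ is a solution. The same compactness argument, together with uniqueness, proves the continuous dependence.
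\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prof}]
The similarity form solves \eqref{eq:pde} when $\Psi'=\frac23\xi P'$ and $PP'=-\Psi|\Psi|$. With $\Psi=Pv$ these equations become
\begin{equation}\label{eq:v}
v'=v|v|\big(v-\tfrac23\xi\big),\qquad P'=-Pv|v|.
\end{equation}
Take $P(0)>0$ and $v(0)=v_0\ne0$. Then $v$ keeps its sign, $P$ is strictly monotone, and $(1/|\Psi|)'=\frac23\xi/P$. Hence
\begin{equation}\label{eq:Psi}
|\Psi|=\frac1{|\Psi(0)|^{-1}+J},\qquad J(\xi)=\frac23\int_0^\xi\frac{s\,ds}{P(s)}.
\end{equation}
Put
\[
\omega(\xi)=\frac{3PJ}{\xi^2}=\frac2{\xi^2}\int_0^\xi\frac{P(\xi)}{P(s)}\,s\,ds.
\]
This is an average of $P(\xi)/P(s)$, so it lies strictly between $1$ and $P(\xi)/P(0)$. We have $|(P^{3/2})'|=\frac32P^{-1/2}\Psi^2$ and $P^{-1/2}d\xi=\frac{\sqrt3}2\sqrt{\omega/J}\,dJ$. Therefore
\begin{equation}\label{eq:int}
\big|P(0)^{3/2}-P(\xi)^{3/2}\big|=\frac{3\sqrt3}4\int_0^{J(\xi)}\frac{\sqrt\omega\;dJ}{\sqrt J\,(|\Psi(0)|^{-1}+J)^2}.
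\end{equation}
If $\omega$ is replaced by $1$ and the upper limit by $\infty$, the right side equals $\kappa|\Psi(0)|^{3/2}$.

If $v_0>0$, then $\omega<1$, and \eqref{eq:int} gives $P^{3/2}\ge P(0)^{3/2}(1-\kappa v_0^{3/2})$. For small $v_0$, therefore, $P$ is bounded below, $v$ is bounded, and the solution is global. If $v_0<0$, then $(1/|v|)'=|v|+\frac23\xi$, so the solution is global, $v^2$ is integrable, and $P$ is bounded. In both cases $P(\infty)\in(0,\infty)$, and \eqref{eq:Psi} gives the stated properties of $|\Psi|$.

Normalize $P(\infty)=1$, so that $r=P(0)$ satisfies $\log r=\int_0^\infty v|v|$. Solutions of the scalar equation in \eqref{eq:v} are ordered by $v_0$. Hence $r$ is strictly increasing in $v_0$, and it is continuous by dominated convergence. So $v_0\mapsto r$ is a homeomorphism from a neighborhood of $0$ onto an interval $U\ni1$, and $\psi(r)=rv_0$ is continuous. Letting $\xi\to\infty$ in \eqref{eq:int} gives \eqref{eq:key}, where $\theta(r)$ is a weighted mean of $\sqrt\omega$.
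\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
We first show that a barrier on half-lines controls the network over short times. Let $S_1,\dots,S_d$ be supersolutions for $0\le s\le1$, $x\ge0$, with Lipschitz boundary values, such that
\begin{equation}\label{eq:barrier}
S_i(0,\cdot)=\alpha_i,\qquad\sum_iA_i\phi^{S_i}(s,0)\ge0,\qquad\liminf_{x\to\infty}\min_sS_i(s,x)\ge\alpha_i .
\end{equation}
At time $t_0+\tau s$, apply the ratios $S_i(s,0)/S_d(s,0)$. We claim that for every $\eta>0$ and all small $\tau$,
\begin{equation}\label{eq:local}
\rho_o(t_0+\tau)\le e^{3\eta}S_d(1,0)\,\rho_o(t_0).
\end{equation}

Put $c_i=\alpha_i\rho_o(t_0)$. Choose $\ell>0$ so that $\rho_e(t_0,\cdot)\le e^\eta c_i$ on $[0,2\ell]$ for $e\in G_i$. The variation of the ratios at $o$ does not depend on $\tau$, so \eqref{eq:apriori} bounds $\rho$ uniformly for small $\tau$. The function
\[
B=e^\eta c_i\exp\big(\lambda|x-\ell|^3+M(t-t_0)\big)
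\]
has flux $-\sqrt{3\lambda}\,(x-\ell)B$. Choose $\lambda$ so large that $B\ge\rho_e$ at $x=0$ and $x=2\ell$. Then choose $M$ so large that $B$ is a supersolution on $[0,2\ell]$. Neither choice depends on $\tau$. Lemma~\ref{lem:comp} gives $\rho_e(t,\ell)\le e^{2\eta}c_i$ on $[t_0,t_0+\tau]$ for small $\tau$.

Now compare $\rho$, on the star formed by the segments $[0,\ell]$, with
\[
e^{3\eta}\rho_o(t_0)\,S_i\big((t-t_0)/\tau,\ x/\tau^{2/3}\big).
\]
This is a supersolution by \eqref{eq:scale}, and it dominates $\rho$ at $t=t_0$. By \eqref{eq:barrier}, it dominates $\rho$ at $x=\ell$ for small $\tau$, and it satisfies condition (ii) of Lemma~\ref{lem:comp} at $o$. This proves \eqref{eq:local}. Reversing the inequalities and the signs in the exponents gives the corresponding lower bound from subsolutions.

For (i), let $\tilde\alpha(s)$, $0\le s\le1$, be the path and $V(s)$ its variation up to $s$. Use the spatially constant barriers $S_i=\tilde\alpha_i(s)e^{\pm V(s)}$.

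For (ii), suppose $\Delta>0$ and set
\[
F_+=\sum_{r_i>1}A_i\alpha_i\Psi_{r_i},\qquad F_-=\sum_{r_i<1}A_i\alpha_i|\Psi_{r_i}|.
\]
Since $F_+(0)>F_-(0)$, there is $\xi_0>0$ with $F_+(\xi_0)\ge F_-(0)$. For small $\mu>0$,
\begin{equation}\label{eq:F}
F_+(\mu\xi)\ge F_-(\xi)\qquad\text{for all }\xi\ge0.
\end{equation}
For $\mu\xi\le\xi_0$ this follows from monotonicity. For $\mu\xi\ge\xi_0$ it follows from $F_+(\mu\xi)\ge c(\mu\xi)^{-2}$ and $F_-(\xi)\le C\xi^{-2}$.

Given $\sigma>0$, put $\sigma_i=\mu\sigma$ if $r_i>1$ and $\sigma_i=\sigma$ otherwise. Define
\[
S_i(s,x)=\alpha_iP_{r_i}\big((x+\sigma_i)/s^{2/3}\big).
\]
These functions solve \eqref{eq:pde}. They are Lipschitz in $s$ up to $s=0$, because $P_r'(\xi)=O(\xi^{-4})$. They satisfy \eqref{eq:barrier} by \eqref{eq:F}. Each $S_i(\cdot,0)$ is monotone, so the resulting ratios have variation at most $\sum_i|\log r_i|$. Finally, $S_i(1,0)\to\alpha_ir_i$ as $\sigma\to0$. Apply \eqref{eq:local} with small $\sigma$ and $\eta$, and remove the small remaining error in the ratios by (i). If $\Delta<0$, exchange the roles of $F_+$ and $F_-$ and use the lower bound.
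\end{proof}

\subsection{Proof of the Upper Envelope}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $C>C_0$ in case (a), and $C>\max\{C_0,m/\ell_1,m/\ell_2\}$ in case (b). For $x=(x_1,x_2)\in[0,\ell_1]\times[0,\ell_2]$, let $N(x)=(x_1^3+x_2^3)^{1/3}$ and
\[
Z(t,x)=\sum_{i=1}^2A_i\int_0^{x_i}\bar\rho_i(t,s)\,ds-CN(x),\qquad z(t)=\max_xZ(t,x).
\]
The function $z$ is nonnegative and absolutely continuous, and $z(0)=0$ by H\"older's inequality. It suffices to show that $z'\le0$ almost everywhere on $\{z>0\}$. Indeed, we then have $Z\le0$. Letting $x\to0$ along rays gives $A_1p_1x_1+A_2p_2x_2\le CN(x)$ for all $x\ge0$, and the choice $x_i=\sqrt{A_ip_i}$ gives $H\le C^{3/2}$.

Fix a time with $z>0$ at which the equations hold and both $z$ and $t\mapsto\rho(t,\cdot)\in L^2$ are differentiable. Let $x\ne0$ be a maximizer. Away from the origin,
\[
\pp_{x_i}Z=A_i\bar\rho_i-Cx_i^2/N^2.
\]
This is positive when $x_i=0$. In case (a) it is negative when $x_i=\ell_i$, because $A_iR_i=C_0\ell_i^2/N(\ell_1,\ell_2)^2$. In case (b), $Z\le0$ when $x_i=\ell_i$. Hence $x$ is an interior point, and
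\begin{equation}\label{eq:first}
A_i\bar\rho_i(t,x_i)=Cx_i^2/N(x)^2,\qquad i=1,2.
\end{equation}

Let $e_i\in G_i$ be any edge that attains $\bar\rho_i(t,x_i)$. Since $N$ is linear along rays, \eqref{eq:first} gives, as $s\downarrow0$,
\[
0\ge Z(t,(1+s)x)-Z(t,x)\ge\frac{s^2}2\sum_iA_ix_i^2\,\pp_x\rho_{e_i}(t,x_i)+o(s^2).
\]
By \eqref{eq:first}, $x_i^2$ is proportional to $A_i\rho_{e_i}$. So $\sum_iA_i^2\rho_{e_i}\pp_x\rho_{e_i}\le0$, which by \eqref{eq:pde} means that $\sum_i\sg{A_i\phi_{e_i}}^2\ge0$. There are only two terms, and therefore
\begin{equation}\label{eq:out}
A_1\phi_{e_1}(t,x_1)+A_2\phi_{e_2}(t,x_2)\ge0.
\end{equation}

It remains to estimate $z'$. At the fixed time put $w_e=\rho_e^2/2$, and for $e\in G_i$ let
\[
\pi_e^\epsilon=\frac{a_e\exp(w_e/\epsilon)}{\sum_{f\in G_i}a_f\exp(w_f/\epsilon)}.
\]
As $\epsilon\to0$, these weights converge pointwise to probability weights $\pi_e$ carried by the edges that attain $\bar\rho_i$. At the station, $\pi^\epsilon_e=a_e/A_i$. For $s>0$,
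\[
\bar\rho_i(t,\cdot)-\bar\rho_i(t-s,\cdot)\le\sum_{e\in G_i}\pi_e\big(\rho_e(t,\cdot)-\rho_e(t-s,\cdot)\big).
\]
Together with $z(t)-z(t-s)\le Z(t,x)-Z(t-s,x)$, this gives
\[
z'(t)\le-\sum_iA_i\int_0^{x_i}\sum_{e\in G_i}\pi_e\,\pp_x\phi_e .
\]
Since $\pp_xw_e=-\sg{\phi_e}^2$,
\[
\sum_{e\in G_i}\phi_e\,\pp_x\pi_e^\epsilon=\frac1{2\epsilon}\sum_{e,f\in G_i}\pi_e^\epsilon\pi_f^\epsilon(\pp_xw_e-\pp_xw_f)(\phi_e-\phi_f)\le0 .
\]
Integrating by parts with $\pi^\epsilon$ in place of $\pi$, and letting $\epsilon\to0$, we obtain
\[
z'(t)\le\sum_{e\ni o}a_e\phi_e(t,0)-\sum_iA_i\sum_{e\in G_i}\pi_e(x_i)\,\phi_e(t,x_i).
\]
The first sum vanishes by \eqref{eq:kirch}. The second is an average of the expressions \eqref{eq:out}, so it is nonnegative. Thus $z'(t)\le0$.
\end{proof}

\subsection{Proof of Vacuum and Blow-Up}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
By Lemma~\ref{lem:move}(i), we may first move the ratios into the interior of $I$ with an arbitrarily small change of $\rho_o$.

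A \emph{cycle} at an interior point $\alpha$ is a finite sequence of moves from Lemma~\ref{lem:move}(ii) that returns the ratios to $\alpha$. We construct cycles that stay in any prescribed neighborhood of $\alpha$. A \emph{draining} cycle multiplies $\rho_o$ by at most $\Lambda$, and a \emph{pumping} cycle multiplies it by at least $1/\Lambda$, where $\Lambda<1$. The constant $\Lambda$ and the bound on the variation will not depend on the state of the network. Only the speed of the moves does.

\emph{Step 1: draining cycles for $d=2$.} Let $u_i=(A_i\alpha_i)^{3/2}$ and $|u|=u_1+u_2$. For $u'$ near $u$, take $r_i=(u_i'/u_i)^{2/3}$. After the move, the numbers $(A_ip_i)^{3/2}$ are proportional to $u'$. Lemma~\ref{lem:move}(ii) bounds the factor by which $H$ changes by $|u'|/|u|$, up to an arbitrarily small error. The bound is from above if $\Delta>0$ and from below if $\Delta<0$. By \eqref{eq:key},
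\[
\kappa\sg{A_i\alpha_i\psi(r_i)}^{3/2}=(u_i'-u_i)/\theta(r_i).
\]
Since $\Delta$ has two terms, it has the sign of
\begin{equation}\label{eq:sign}
\frac{u_1'-u_1}{\theta(r_1)}+\frac{u_2'-u_2}{\theta(r_2)}.
\end{equation}
Take $u'\ne u$ with $|u'|=|u|$. The rising side has $\theta<1$ and the falling side has $\theta>1$, so $\Delta>0$. By continuity of $\psi$, this remains true when $u'$ is multiplied by a constant slightly below $1$. The move therefore reduces $H$ by a fixed factor. The same argument applies to the move from $u'$ back to $u$, and the two moves form a draining cycle.

\emph{Step 2: nearly lossless changes of ratio for $d=2$.} Normalize $|u|=1$, and divide the segment between two interior ratios into $n$ steps $u\to u'$ of size $O(1/n)$. In each step replace $u'$ by $(1-M/n^2)u'$. Since $\theta(r)=1+O(|r-1|)$, the sum \eqref{eq:sign} equals
\[
-M/n^2+O\big((1/n+M/n^2)^2\big).
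\]
It is negative if $M$ is a large constant and $n$ is large. Up to an arbitrarily small error, the $n$ moves multiply $H$ by at least $(1-M/n^2)^n$, which tends to $1$. For large $n$ they stay inside $I$.

\emph{Step 3: draining and pumping cycles for $d\ge3$.} We take $r_3=\dots=r_d$, and put $k_1=A_1\alpha_1$, $k_2=A_2\alpha_2$ and $k_3=\sum_{i\ge3}A_i\alpha_i$. For fixed $b\in\bR^3$ and $r_i=e^{\epsilon b_i}$, identity \eqref{eq:key} gives, as $\epsilon\downarrow0$,
\begin{equation}\label{eq:D}
\Delta=\Big(\frac{3\epsilon}{2\kappa}\Big)^{2/3}\big(D(b)+o(1)\big),\qquad D(b)=\sum_{i=1}^3k_i\sg{b_i}^{2/3}.
\end{equation}
The zero set of $D$ is closed under multiplication by real scalars. It contains the vectors with entries $k_i^{-3/2}y_i$ for
\[
y=(1,-1,0),\qquad(0,1,-1),\qquad(2^{3/2},-1,-1).
\]
These three are linearly independent, because $2^{3/2}\ne2$. Hence $\mathbf 1=(1,1,1)$ is a sum $b^1+b^2+b^3$ of zeros of $D$.

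Perform the three moves with $b=b^j-\frac16\mathbf 1$. Each has $D(b)<0$. The weights $k_i$ change by only $O(\epsilon)$ along the way, so \eqref{eq:D} gives $\Delta<0$ in all three moves when $\epsilon$ is small. The three vectors add up to $\frac12\mathbf 1$. Thus the ratios return to $\alpha$, and for small $\delta$ the density $\rho_o$ is multiplied by at least $e^{\epsilon/3}$. This is a pumping cycle, of variation $O(\epsilon)$. The opposite vectors give a draining cycle.

\emph{Step 4: conclusion.} Cycles can be repeated with summable durations of arbitrarily small total. Repeating one cycle $n$ times costs variation $O(n)$ and changes $\rho_o$ by at least the factor $\Lambda^{\pm n}$ in the desired direction. This proves (d).

For (c), take neighborhoods that shrink to an interior point $\alpha$. In each one, run enough cycles to halve $\rho_o$, or to double it. The ratios then converge to $\alpha$ as $t\to T^*$.

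For (a), Step 2 reaches any interior ratio $\alpha^*$ with an arbitrarily small loss in $H$. Now run draining cycles in a small neighborhood of $\alpha^*$. The function $\rho_o$ is continuous, so it passes through every smaller positive value. Taking the closure proves (a). For (b), move to $\alpha^*$ along any path and argue in the same way with draining or pumping cycles.

Finally, extend a schedule by its initial value to negative times and mollify it with a one-sided kernel. This preserves its initial value, its range constraint and its Lipschitz bound. By Lemma~\ref{lem:wp}, smooth schedules give the same set $\cR_T$.
\end{proof}

\section{Discussion and Applications}\label{sec:disc}

The robust formulation of \cite{MVZC} enforces $\rho_{\min}\le\rho\le\rho_{\max}$ by checking two injection scenarios. Theorem~\ref{thm:reach} shows that it has no analogue for interval uncertainty in the ratios. Under Assumption~\ref{ass}, any tolerance band around the nominal ratio makes a constraint $\rho\ge\rho_{\min}>0$ robustly infeasible, although each individual schedule has a positive solution. With two ratios at one vertex, the same is true of $\rho\le\rho_{\max}$. With one ratio, the upper constraint can be certified, as the next two subsections show.

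\subsection{The Exact Worst Case for an In-Line Compressor}

\begin{corollary}\label{cor:exact}
Join two pipes of equal length and weight at a station with ratio $\alpha(t)\in I=[1,\bar\alpha]$, where $\bar\alpha>1$. Hold their far ends at density $1$, and start from $\rho\equiv1$. For every $T>0$,
\[
\cR_T=\big\{(\alpha,\rho_o)\in I\times[0,\infty):\ (1+\alpha^{3/2})\,\rho_o^{3/2}\le2\big\}.
\]
Over all schedules, all points and all times up to $T$,
\[
\inf\rho=0,\qquad\sup\rho=\Big(\frac2{1+\bar\alpha^{-3/2}}\Big)^{2/3}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper}(a) with $R_1=R_2=1$ gives one inclusion, and Theorem~\ref{thm:reach}(a) gives the other. The displayed supremum is the largest value of $\alpha\rho_o$ on $\cR_T$. It bounds the density at both ends of each pipe, and hence inside the pipes by Lemma~\ref{lem:comp}.
\end{proof}

Steady states of this system satisfy $p_1^2+p_2^2=2$, so they underestimate even the upper envelope. For $\bar\alpha=1.5$ their densities range from about $0.784$ to $1.177$. The transient range is from $0$ to about $1.188$. For any $\bar\alpha$, the density stays below $2^{2/3}$.

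\subsection{Networks with One Compressor per Vertex}

\begin{corollary}
Let Assumption~\ref{ass} hold in a network without slack vertices, in which every vertex is a station with at most two sides. Then the density is bounded for all time by a constant that depends only on the network and the initial density. The constant is independent of the range and the rate of change of the ratios.
\end{corollary}

\begin{proof}
The mass $\sum_ea_e\int\rho_e$ is conserved. Theorem~\ref{thm:upper}(b) therefore bounds $p_1$ and $p_2$ at every two-sided station by a constant $K$ of the stated kind. Increase $K$ to dominate the initial density, and compare $\rho$ with $S\equiv K$. Condition (i) of Lemma~\ref{lem:comp} holds at two-sided stations, and condition (ii) holds at the others.
\end{proof}

By Theorem~\ref{thm:reach}(c), a single three-sided station destroys this bound.

\subsection{The Role of Friction and of Rate Limits}\label{sec:scope}

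Both counterexamples depend on the nonlinear friction law. For linear diffusion, $\phi=-\pp_x\rho$, the sum $\sum_{e\ni o}a_e\rho_e(t,x)$ solves the heat equation on an interval $[0,\ell]$, with zero flux at $x=0$. Hence $\sum_iA_ip_i$ lies between the extremes of that sum at $t=0$ and at $x=\ell$, for any number of sides and any ratios.

The counterexamples also need rapid changes. Estimate \eqref{eq:apriori} excludes vacuum and blow-up when the total variation is finite, and Theorem~\ref{thm:reach}(d) shows that the exponential cost of variation is real. We have not determined the sharp dependence on a bound for $|\dot\alpha|$. Moreover, the friction-dominated equations stop describing a physical pipeline when transients are very fast. Theorem~\ref{thm:reach} is thus a statement about what can be guaranteed from the model of \cite{MVZC}. Any such guarantee must limit how the ratios vary as well as where they lie.

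\section{Conclusions}\label{sec:conc}

We have shown that the two-scenario principle for uncertain injections does not extend to uncertain compressor ratios in friction-dominated gas flow. With one ratio at a vertex, a maximum principle for $(A_1p_1)^{3/2}+(A_2p_2)^{3/2}$ supplies a sharp upper envelope. Without a rate limit, no positive lower envelope exists, and a second independent ratio at the same vertex removes the upper envelope as well. Sharp envelopes under rate limits remain to be found.

\end{document}
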